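# The limits of matching correlated VAR time series in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the correlated VAR model of Araya and Tyagi, one observes a Gaussian VAR(1) series of length $T$ in $\mathbb R^d$ with system matrix $A$, and a shuffled copy corrupted at noise level $\sigma$. We determine when the shuffle can be undone, assuming that $d\gg\log T$, that $\|A\|_2\le\rho<1$, and that either $\|A\|_2\to0$ or $A$ has stable rank $\gg\log T$. Write $\sigma^2=dT^\gamma$, and let $\bar\gamma$ be $\gamma$ truncated to $[0,1/2]$. The sharp threshold for perfect recovery is
$$\frac{d}{2\sigma^2}+\|A\|_F^2=\Big(2+4\sqrt{\bar\gamma(1-\bar\gamma)}\Big)\log T .$$
Below it, every estimator fails. Above it, maximum likelihood with known $A$ succeeds, provided $\sigma^2=o(dT)$. For fixed $\gamma>0$ the failure is total: below the threshold, no estimator matches a positive fraction of the points.

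When $d$ is also at most polynomial in $T$, linear assignment fails already above $\sigma^2=d/(4\log T)$, so it can be polynomially suboptimal. In fixed dimension, we show that the exponent $5$ in the factor $(1-\|A\|_2)^5$ of its known perfect recovery guarantee can be lowered to $1-1/d$, and no further.

## 1 Introduction

Suppose that the time stamps of a multivariate series have been lost, and that a correlated reference series is available in the right order. We want to restore the stamps. For independent points this is geometric planted matching, where maximum likelihood is a linear assignment (LA) problem [3, 8].

Araya and Tyagi [1] introduced a version in which both series follow a vector autoregression with system matrix $A$. In fixed dimension, they proved that LA recovers the matching perfectly when $\sigma^2=o\big((1-\|A\|_2)^5T^{-4/d}\big)$. In their experiments with $\|A\|_2\le1$, LA did about as well as the best convex relaxations of the likelihood. They asked whether LA is close to optimal, and what the information-theoretic limits are. We answer both questions in high dimension, under assumption (H) below.

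**Two sources of information.** The reference says where a point belongs in time. The dynamics say which point follows which. The second kind of information is fragile, because one wrong link can displace every later point. The threshold depends on whether the reference is strong enough to repair such errors.

### 1.1 The model and the high-dimensional regime

Let $x_0=0$ and $x_t=Ax_{t-1}+\xi_t$ for $t\in[T]$, where the $\xi_t\sim\mathcal N(0,I_d)$ are independent. Let $(\tilde x_t)$ be an independent copy, and put $x'_t=x_t+\sigma\tilde x_t$. We observe $(x_t)$ and $x^\#_t=x'_{\pi^*(t)}$, where $\pi^*$ is a uniform permutation. The *overlap* of an estimator $\widehat\pi$ is the fraction of $t$ with $\widehat\pi(t)=\pi^*(t)$.

The parameters $d$, $A$ and $\sigma>0$ may depend on $T\to\infty$. The main theorem assumes that, for a fixed $\rho<1$,
$$d/\log T\to\infty,\qquad \|A\|_2\le\rho,\qquad \|A\|_2^2=o\big(1+\|A\|_F^2/\log T\big).\tag{H}$$
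The last condition holds if $\|A\|_2\to0$, or if the stable rank $\|A\|_F^2/\|A\|_2^2$ is $\omega(\log T)$. Thus, for $d\gg\log T$, (H) covers all multiples of orthogonal matrices with norm at most $\rho$. With high probability it also covers the rescaled Gaussian matrices of the experiments in [1], at any scale up to $\rho$.

### 1.2 Contributions

1. Under (H), we prove a lower bound for perfect recovery that applies to every estimator. The maximum likelihood estimator (MLE) with known $A$ attains it when $\sigma^2=o(dT)$ (Theorem 1).

2. Under (H) and for $\sigma^2\ge dT^\varepsilon$, every estimator has vanishing overlap below the same threshold. This happens even at parameters where the truth is more likely than every rearrangement with $T^{o(1)}$ cuts (Remark 3).

3. We determine the limits of LA. For $\log T\ll d\le T^{O(1)}$ and $\|A\|_2\le\rho$, it fails above $\sigma^2=d/(4\log T)$, and this is sharp when $\|A\|_2\to0$ (Theorem 2). For fixed $d$, the optimal exponent of $1-\|A\|_2$ in its perfect recovery guarantee is $1-1/d$ (Theorem 3).

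### 1.3 Related work

**Matching point clouds.** For $A=0$ and $d\gg\log T$, the threshold for perfect recovery is $\sigma^2=d/(4\log T)$ [3, 8]. Almost exact recovery is possible up to $d/(2\log T)$, and beyond that the overlap vanishes [4, 11, 12]. Lower bounds in low dimension appear in [9, 11]. These works assume independent points, and [1] gives no lower bound.

**Error exponents.** The function $\sqrt{\gamma(1-\gamma)}$ appears in the work of Dai, Cullina and Kiyavash [4], where it governs the number of errors in an almost exact matching. Their converse is for independent edge weights. Wang and Hu [10] find exact recovery thresholds for several views of independent objects, including an obstruction caused by rare subpopulations. Our upper bound uses a device from [4, 10]: the lower tail of the true score is charged once per pattern of errors. Our count of patterns along a path, and the passage from wrong links to vanishing overlap, have no counterpart there.

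**Hidden Hamiltonian paths.** With independent Gaussian edge weights and no positional information, the thresholds for recovering all edges and almost all edges are known [2, 5]. They correspond to the constants $4$ and $2$ at the two ends of our curve. Our lower bound draws on the use of many augmenting cycles in [6, 8] and on Karp's patching of subtours [7].

**Graph matching.** A jump from perfect recovery to vanishing overlap also occurs for correlated Gaussian matrices [13]. There the threshold is the one predicted by single transpositions. Here, for $\gamma>0$, it is not.

### 1.4 Notation

Throughout,
$$L=\log T,\qquad \alpha=d/\sigma^2=T^{-\gamma},\qquad \beta=\|A\|_F^2,\qquad \mathcal I=\alpha/2+\beta .$$
With $\bar\gamma=\min\{\max\{\gamma,0\},1/2\}$, set
$$h(\gamma)=2\big(\sqrt{\bar\gamma}+\sqrt{1-\bar\gamma}\big)^2=2+4\sqrt{\bar\gamma(1-\bar\gamma)} .$$
The covariance of $x_t$ is $\Sigma_t=\sum_{j=0}^{t-1}A^j(A^\top)^j$, and $\Sigma=\lim_t\Sigma_t$. The symmetric group on $[n]$ is $\mathcal S_n$. "With high probability" (w.h.p.) means with probability $1-o(1)$. In the proofs we pass freely to subsequences along which $\gamma$, $\alpha/L$ and $\beta/L$ converge in the extended reals.

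## 2 Thresholds for the MLE and for linear assignment

### 2.1 The likelihood as a sum of weights

For the analysis, label the shuffled points by their true times and put $y_i=x'_i/\sigma$. A candidate solution is then a permutation $\pi$ that places $y_{\pi(t)}$ at time $t$. The correct one is the identity.

Stack each series into a vector in $\mathbb R^{dT}$. Let $(Dx)_t=x_t-Ax_{t-1}$, $\bar x=D^\top Dx$ and $y^\pi=(y_{\pi(t)})_t$. Up to a constant, the log-likelihood of $\pi$ is $-\frac12\|D(y^\pi-x/\sigma)\|_2^2$. Dropping the terms that do not depend on $\pi$ leaves
$$H(\pi)=\sum_{t\le T}W_{t,\pi(t)}+\sum_{t<T}V_{\pi(t),\pi(t+1)}+R_{\pi(T)},\tag{2.1}$$
where
$$W_{ti}=\langle\bar x_t,y_i\rangle/\sigma,\qquad V_{ij}=y_j^\top Ay_i,\qquad R_i=\tfrac12\|Ay_i\|_2^2 .$$
Put $\Delta(\pi)=H(\pi)-H(\mathrm{id})$. The MLE with known $A$ maximizes $\Delta$, and the posterior is proportional to $e^{\Delta}$.

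Let $k=k(\pi)$ count the points not fixed by $\pi$. An edge $\{i,i+1\}$ is *broken* if $\pi$ does not place its endpoints at consecutive times. Let $m=m(\pi)$ count the broken edges. Each has a misplaced endpoint, so $k\ge m/2$ and
$$S(\pi):=k\alpha+m\beta\ \ge\ m\,\mathcal I.\tag{2.2}$$

We call the regime $\mathcal I=O(L)$ *critical*. Under (H), it forces $\|A\|_2\to0$ and $\sigma\to\infty$. The next three lemmas are proved in Appendix A.

**Lemma 1.** *If $\|A\|_2\le\rho$ and $\sigma\ge1$, there is $c_0=c_0(\rho)>0$ such that $\mathbb P(\Delta(\pi)\ge-c_0S(\pi))\le e^{-c_0S(\pi)}$ for every $\pi$.*

**Lemma 2.** *Let $z\sim\mathcal N(0,\Gamma)$ and $Q=\frac12z^\top Bz$ with $B$ symmetric. If $\|\Gamma-I\|_2$ and $\|B\|_2$ are at most $\varepsilon_0\le1/4$, then*
$$\log\mathbb Ee^Q=\mathbb EQ+(1+O(\varepsilon_0))\|B\|_F^2/4 .$$

In the critical regime, $z=(\bar x,y)$ has covariance $I+o(1)$ in operator norm. Let $Q=\sum c_{ti}W_{ti}+\sum_{i\ne j}c'_{ij}V_{ij}$, where the coefficient matrices satisfy $\|c\|_2/\sigma+\|c'\|_2\|A\|_2\to0$. Lemma 2 gives
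$$\log\mathbb Ee^Q=\mathbb EQ+\frac{1+o(1)}2\Big(\alpha\sum_{t,i}c_{ti}^2+\sum_{i<j}\|c'_{ij}A+c'_{ji}A^\top\|_F^2\Big).\tag{2.3}$$

**Lemma 3.** *Assume (H) and the critical regime, and put $\delta=\frac12\|A-A^\top\|_F^2$. Uniformly in the indices,*
$$\mathbb EW_{ti}=\alpha\mathbf 1_{t=i},\qquad \mathbb EV_{i,i+1}=(1+o(1))\beta,\qquad \mathbb E[V_{i,i+1}-V_{i+1,i}]=(1+o(1))\delta,$$
*and $\mathbb EV_{ij}=o(\beta)$ for $|i-j|\ge2$. Moreover, $\max_{i,j}|R_i-R_j|=o(L)$ w.h.p.*

### 2.2 The threshold for recovering $\pi^*$

**Theorem 1.** *Assume (H) and fix $\varepsilon\in(0,1)$.*

*(i) If $\mathcal I\ge(h(\gamma)+\varepsilon)\log T$ and $\sigma^2=o(dT)$, then the MLE with known $A$ equals $\pi^*$ w.h.p.*

*(ii) If $\mathcal I\le(h(\gamma)-\varepsilon)\log T$, then every estimator, even one that knows $A$ and $\sigma$, equals $\pi^*$ with probability $o(1)$.*

*(iii) If $\mathcal I\le(h(\gamma)-\varepsilon)\log T$ and $\gamma\ge\varepsilon$, then every such estimator has expected overlap $o(1)$.*

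**Remark 1 (Heuristic for the curve).** Suppose that $\beta=h(\gamma_1)L$ with $0<\gamma_1<1/2$. The exponent of [4] suggests that the dynamics identify all but about $T^{1-\gamma_1}$ links, leaving pieces of length $T^{\gamma_1}$. The reference supplies information of order $T^{-\gamma}$ per point. It can therefore locate a typical piece when $\gamma_1>\gamma$, and says almost nothing about it when $\gamma_1<\gamma$.

**Remark 2 (The condition $\sigma^2=o(dT)$).** This is used only to exclude the time reversal, and it cannot be dropped. Let $A$ be symmetric with $\|A^2\|_F=O(1)$; for example, take $A=\sqrt{5L/d}\,I_d$ with $d\ge L^2$. If $T\alpha=O(1)$, then (A.1) below shows that the laws of the data under the truth and under its reversal have Hellinger affinity bounded below. No test can then separate them with vanishing error.

### 2.3 The limits of linear assignment

The LA estimator of [1] maximizes $\sum_t\langle x_t,x'_{\pi(t)}\rangle$. The following two theorems are proved in Appendix C.

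**Theorem 2.** *Let $d/\log T\to\infty$ and $\|A\|_2\le\rho<1$, and fix $\varepsilon\in(0,1)$.*

*(i) If $\|A\|_F\le T^{O(1)}$ and $\sigma^2\ge(1+\varepsilon)d/(4\log T)$, then $\widehat\pi_{\rm LA}\ne\pi^*$ w.h.p.*

*(ii) If $\|A\|_2\to0$ and $\sigma^2\le(1-\varepsilon)d/(4\log T)$, then $\widehat\pi_{\rm LA}=\pi^*$ w.h.p.*

For example, take $A=I_d/2$ and $\log T\ll d\le T^{O(1)}$. The MLE tolerates every $\sigma^2=o(dT)$, while LA fails above $d/(4\log T)$.

When $d\gg\log T$, $\|A\|_2\to0$ and $\|A\|_F^2/\log T\to b$, Theorems 1 and 2 give the following largest values of $\sigma^2$ for perfect recovery.

| | Best estimator | LA |
|---|---|---|
| $0\le b<2$ | $(1+o(1))\,d/((4-2b)\log T)$ | $(1+o(1))\,d/(4\log T)$ |
| $2<b<4$ | $d\,T^{1/2-\sqrt{b(4-b)}/4+o(1)}$ | $(1+o(1))\,d/(4\log T)$ |
| $b>4$ | every $\sigma^2=o(dT)$ is tolerated | $(1+o(1))\,d/(4\log T)$ |

**Theorem 3.** *For each fixed $d$ there are constants $c_d,C_d>0$ such that the following hold.*

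*(i) For all $T$, all $\sigma$ and all $A$ with $\|A\|_2\le1$,*
$$\mathbb P(\widehat\pi_{\rm LA}\ne\pi^*)\le C_d\,T^2\sigma^d\min\{T,(1-\|A\|_2)^{-1}\}^{(d-1)/2}.$$

*(ii) Fix $\rho\in[0,1)$ and $\lambda>0$. If $A=\mathrm{diag}(\rho,0,\dots,0)$ and $T^2\sigma^d(1-\rho)^{-(d-1)/2}=\lambda$, then*
$$\liminf_{T\to\infty}\mathbb P(\widehat\pi_{\rm LA}\ne\pi^*)\ge \frac{c_d\lambda}{1+c_d\lambda}.$$

Thus $\sigma^2=o\big((1-\|A\|_2)^{1-1/d}T^{-4/d}\big)$ suffices for LA, and no smaller exponent works uniformly in $A$.

## 3 Analysis for the MLE

We may assume $\sigma\ge1$. Indeed, replacing $x$ by $\cos\phi\,x+\sin\phi\,x''$, where $x''$ is a fresh copy, simulates any larger noise level up to scale. Since the MLE maximizes the probability of perfect recovery, this probability is nonincreasing in $\sigma$. At $\sigma=1$ we still have $\mathcal I\ge d/2\gg L$.

Under the hypotheses of Theorem 1(i), we prove that there is a constant $c_1>0$ such that, w.h.p.,
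$$\Delta(\pi)\le-c_1S(\pi)\quad\text{for all }\pi.\tag{3.1}$$

### 3.1 Warm-up: permutations with a large cost

The broken edges cut $[T]$ into $m+1$ segments. The permutation lists these in some order, each forward or backward. For $m\ge1$ and $T\ge 8$ there are at most $\binom{T-1}m(m+1)!\,2^{m+1}\le T^{2m}$ such permutations.

Put $C_0=3/c_0$. By Lemma 1 and a union bound, (3.1) holds w.h.p. for all $\pi$ with $m\ge1$ and $S(\pi)\ge C_0mL$. The only $\pi\ne\mathrm{id}$ with $m=0$ is the time reversal. It has $S(\pi)\ge(T-1)\alpha\to\infty$, so Lemma 1 covers it too.

By (2.2), this finishes the proof when $\mathcal I/L\to\infty$. It remains to treat the critical regime, and the permutations with
$$m\ge1,\qquad k\le C_0mL/\alpha.\tag{3.2}$$

### 3.2 Counting patterns

Call a segment *fixed* if $\pi$ fixes all its points, and *moved* otherwise. A moved segment is translated or reflected, so it contains at most one fixed point. The moved segments therefore have total length at most $2k$. Two fixed segments are never adjacent, so
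$$r:=\max\{\#\text{fixed segments}-1,\,0\}\le m/2 .$$

Let $\mathcal M$ consist of the misplaced points and all points of the moved segments longer than $L$. Then $k\le|\mathcal M|\le k+k/(L-1)$. The *pattern* of $\pi$ records the broken edges, the type of each segment (fixed, moved forward or moved backward), and the set $\mathcal M$.

Define $\gamma_0$ by $T^{\gamma_0}=\max\{1,2C_0L/\alpha\}$, so that $h(\gamma_0)=h(\gamma)+o(1)$. Fix $(m,r)$ and put
$$w=r/m,\qquad \lambda=\log m,\qquad \kappa=\min\{L-\lambda,\gamma_0L\},$$
$$E_1=w(L-\lambda)+(1-w)\kappa,\qquad E_2=E_1+(1-w)\lambda .$$

Under (3.2), the moved segments have total length at most $me^\kappa$. The fixed segments have total length at most $me^{L-\lambda}$. The lengths of $r$ fixed and $m-r$ moved segments determine the remaining length. The number of $j$-tuples of positive integers with sum at most $mX$ is at most $(mX)^j/j!\le e^mX^j$.

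The types and the set $\mathcal M$ contribute a further factor of at most $(3L+3)^{m+1}$. Given the pattern, $\pi$ is determined by the order of the moved segments, which has at most $(m-r+1)!\le(m+1)m^{m-r}$ choices. Hence, uniformly in $(m,r)$,
$$\#\text{patterns}\le e^{m(E_1+o(L))},\qquad \#\text{permutations}\le e^{m(E_2+o(L))}.\tag{3.3}$$

The function $h$ enters through the next inequality.

**Lemma 4.** *Let $\Phi=h(\gamma_0)L/2$. For $0\le a\le E_1$, we have $\sqrt a+\sqrt{E_2-a}\le\sqrt\Phi$.*

*Proof.* We have $E_2\le L$. This settles the case $\gamma_0\ge1/2$, where $\Phi=2L$.

Otherwise $\kappa\le\gamma_0L<L/2$. The function $a\mapsto\sqrt a+\sqrt{L-a}$ increases on $[0,L/2]$. Hence $\sqrt\kappa+\sqrt{L-\kappa}\le\sqrt\Phi$, and the claim holds for $a\le\kappa$.

For $a>\kappa$, write $a=\kappa+wv$ with $0\le v\le v_0:=L-\lambda-\kappa$. Since $w\le1/2$,
$$E_2-a=w(v_0-v)+(1-w)\lambda\le(1-w)(L-\kappa-v).$$
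The Cauchy–Schwarz inequality now gives
$$\sqrt a+\sqrt{E_2-a}\le\sqrt\kappa+\sqrt{wv}+\sqrt{(1-w)(L-\kappa-v)}\le\sqrt\kappa+\sqrt{L-\kappa}.\qquad\square$$

### 3.3 Proof of Theorem 1(i)

Call an edge *reversed* if it lies in a backward segment. By (2.1), $\Delta(\pi)=F-G+R_{\pi(T)}-R_T$, where
$$F=\sum_{t\in\mathcal M}W_{t,\pi(t)}+\sum_{t:\,|\pi(t+1)-\pi(t)|\ge2}V_{\pi(t),\pi(t+1)},$$
$$G=\sum_{t\in\mathcal M}W_{tt}+\sum_{\text{broken}}V_{i,i+1}+\sum_{\text{reversed}}(V_{i,i+1}-V_{i+1,i}).$$
Both $G$ and $\bar S:=|\mathcal M|\alpha+m\beta\ge S(\pi)$ depend only on the pattern.

**Tail bounds.** For $\theta\in[0,1]$ and $u\in[0,1/2]$, equation (2.3) and Lemma 3 give, uniformly in $\pi$,
$$\log\mathbb Ee^{\theta F-uG}\le\bar S\Big(\frac{\theta^2+u^2}2-u+o(1)\Big).\tag{3.4}$$
Indeed, the coefficients are bounded, with boundedly many nonzero ones in each row and column. The $m$ new pairs, the $m$ broken edges and the reversed edges are all distinct as unordered pairs. Each reversed edge contributes $\delta\,[(1+o(1))u^2-(1+o(1))u]\le0$. The fixed points in $\mathcal M$ contribute $o(\bar S)$ in total.

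Taking $\theta=0$ in (3.4) yields
$$\mathbb P\big(G\le(1-u)\bar S\big)\le e^{-\bar S(u^2/2-o(1))}.\tag{3.5}$$
Put $\eta=\varepsilon/100$ and $\chi(u)=u^2+(1-u)^2$. Apply Markov's inequality to the exponential of
$$(1-u)(F-G+\eta\bar S)+(1-2u)\big(G-(1-u)\bar S\big).$$
Using (3.4) with $\theta=1-u$, we obtain
$$\mathbb P\big(G>(1-u)\bar S,\ F-G\ge-\eta\bar S\big)\le e^{-\bar S(\chi(u)/2-\eta-o(1))}.\tag{3.6}$$
When $u=1/2$, this bound holds without the condition on $G$.

**Putting it together.** For large $T$ we have $\bar S\ge m\mathcal I\ge m(2\Phi+\varepsilon L/2)$, and $L\le\Phi\le2L$. For the class $(m,r)$, choose
$$u_0=\min\{1/2,\sqrt{E_1/\Phi}\},\qquad u=\min\{1/2,u_0+\eta\}.$$
Lemma 4 with $a=u_0^2\Phi$ gives $E_2\le\chi(u_0)\Phi$. Also $\chi(u)\ge\chi(u_0)-2\eta$ and $\chi(u_0)\ge1/2$. The exponent in (3.6) is therefore at least
$$m\big(E_2+\varepsilon L/8-9\eta L-o(L)\big)\ge m(E_2+\eta L).$$
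If $u<1/2$, the exponent in (3.5) is at least $m(E_1+\eta^2L-o(L))$.

Sum (3.6) over permutations and, when $u<1/2$, sum (3.5) over patterns. By (3.3), the class $(m,r)$ contains a permutation with $F-G\ge-\eta\bar S$ with probability at most $2T^{-\eta^2m/2}$. The sum over $m\ge1$ and $r\le m/2$ tends to zero. Finally, $R_{\pi(T)}-R_T=o(L)=o(\bar S)$ w.h.p. by Lemma 3. This proves (3.1), and hence Theorem 1(i). $\square$

**Remark 3 (The obstruction is not local).** Fix $\gamma\in(0,1)$ and a sequence $m_T=T^{o(1)}$. For $m\le m_T$ we have $E_2\le(1+\gamma+o(1))L/2$. Use Section 3.1, and (3.6) with $u=1/2$. It follows that, under (H), the truth w.h.p. beats every permutation with at most $m_T$ broken edges once $\mathcal I\ge(2+2\gamma+\varepsilon)L$. But $2+2\gamma<h(\gamma)$. For instance, at $\gamma=1/4$ and $\beta=3L$, the truth has this local optimality and yet every estimator has vanishing overlap.

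**Remark 4 (Unknown parameters).** If $d=T^{o(1)}$, $\sigma\ge1$ and $\gamma\le1/2-\varepsilon$, then Theorem 1(i) also holds with $A$ replaced by its least squares estimate $\widehat A$ from $(x_t)$. The resulting estimator uses neither $A$ nor $\sigma$.

To see this, write $\widehat A-A=(\sum_{t<T}\xi_{t+1}x_t^\top)(\sum_{t<T}x_tx_t^\top)^{-1}$. The entries of both sums have variance $O(T)$. The first sum is centered, and the second has mean $\succeq(T-1)I$. Chebyshev's inequality gives $\|\widehat A-A\|_2\le T^{-1/2+o(1)}$ w.h.p. All $x_t$ and $y_t$ have norm $O(\sqrt d)$ w.h.p., so each weight in (2.1) changes by at most $T^{-1/2+o(1)}=o(\alpha)$. Only $O(k)$ weights enter $\Delta(\pi)$, so the margin in (3.1) absorbs the change.

## 4 Analysis for the lower bounds

Parts (ii) and (iii) of Theorem 1 lie in the critical regime, since $h\le4$.

### 4.1 Augmenting cycles among independent sites

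Put $g=\lceil L^2\rceil$ and $n=\lfloor T/g\rfloor-1$. For $i\in[n]$, the *site* $\zeta_i$ is the collection $(x_t,\tilde x_t)_{|t-ig|\le1}$.

**Lemma 5.** *If $\|A\|_2\le\rho$ and $\beta\le T^{O(1)}$, then $(\zeta_i)_{i\le n}$ is within total variation distance $o(1)$ of $n$ independent sites of the stationary process.*

*Proof.* Both covariance matrices have spectrum in $[(1+\rho)^{-2},(1-\rho)^{-2}]$. The relative entropy is therefore at most a constant times their squared Frobenius distance. We have $\mathbb Ex_{t+j}x_t^\top=A^j\Sigma_t$ and $\Sigma-\Sigma_t=A^t\Sigma(A^\top)^t$. So each of the $O(n^2)$ blocks of the difference has Frobenius norm $O(\sqrt\beta\rho^{g-3})=T^{-\omega(1)}$. Pinsker's inequality completes the proof. $\square$

When proving that an event determined by the sites holds w.h.p., we may thus take the sites to be i.i.d. Equation (2.3) and the within-site means of Lemma 3 remain valid under this law.

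An array $U_{ij}=U(\zeta_i,\zeta_j)$ has *strength* $s\ge0$ if, under the i.i.d. law and for every fixed finitely supported real array $c$,
$$\log\mathbb E\exp\Big(\sum c_{ij}U_{ij}\Big)=sL\Big(\sum c_{ii}+\frac12\sum c_{ij}^2\Big)+o(L).\tag{4.1}$$
By Chernoff's bound, $\max|U_{ij}|=O(L)$ w.h.p., and the maximum is $o(L)$ if $s=0$.

For $\tau\in\mathcal S_n$, let $|\tau|$ be the number of points it moves, and put
$$\Delta_U(\tau)=\sum_i(U_{i,\tau(i)}-U_{ii}),\qquad Z_m=\sum_{|\tau|=m}e^{\Delta_U(\tau)} .$$

**Proposition 1.** *Let $\gamma'\in(0,1/2]$, and let $U$ have strength $s<h(\gamma')$. Then w.h.p. there is $m\ge T^{1-\gamma'}$ with $Z_m\ge e^m$. If $s>0$, then w.h.p. a single $\tau$ satisfies $\Delta_U(\tau)\ge|\tau|\ge T^{1-\gamma'}$.*

The proof is in Section 4.4.

### 4.2 Warm-up: moving single points

We prove Theorem 1(ii). If $\lim\gamma>0$, it follows from part (iii). Otherwise $h(\gamma)\to2$, so $(\alpha+2\beta)/L\to s<4$.

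For $\tau\in\mathcal S_n$, define $\pi(ig)=\tau(i)g$ and let $\pi$ fix all other points. Then $\Delta(\pi)=\Delta_U(\tau)$, where
$$U_{ij}=W_{ig,jg}+V_{ig-1,jg}+V_{jg,ig+1}.$$
No pair of vectors occurs in two of these weights. By (2.3) and Lemma 3, $U$ has strength $s$.

Let $\mu$ be the posterior. Proposition 1 with $\gamma'=1/2$ shows that $\mu(\pi^*)=1/\sum_\pi e^{\Delta(\pi)}\le e^{-\sqrt T}$ w.h.p. Hence every estimator satisfies
$$\mathbb P(\widehat\pi=\pi^*)\le o(1)+\mathbb E\big[\mu(\widehat\pi)\mathbf 1\{\mu(\widehat\pi)\le e^{-\sqrt T}\}\big]=o(1).\qquad\square$$

### 4.3 Moving blocks

We prove Theorem 1(iii). Let $\beta/L\to b$. Choose constants $0<\gamma'<\gamma''<\min\{\lim\gamma,1/2\}$ with $b<h(\gamma')$, and put $M=\lceil T^{1-\gamma''}\rceil$. Both $M/(T\alpha)$ and $\sigma$ grow at least polynomially in $T$.

Cut $[T]$ into blocks $\mathcal B_i=(ig,(i+1)g]$ for $0\le i<n$, and $\mathcal B_n=(ng,T]$. Let $\mathcal G\subset\mathcal S_T$ be the group that permutes $\mathcal B_1,\dots,\mathcal B_{n-1}$ by translations.

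A permutation $\tau\in\mathcal S_n$ proposes that $\mathcal B_{\tau(i)}$ should follow $\mathcal B_{i-1}$. Identify $[n]$ with $\mathbb Z_n$ and put $f_\tau(i)=\tau(i+1)$. The proposal forms a single path exactly when $f_\tau$ is an $n$-cycle. Let $\mathcal H$ be the set of such $\tau$. Listing the blocks as
$$\mathcal B_0,\ \mathcal B_{f_\tau(0)},\ \dots,\ \mathcal B_{f_\tau^{n-1}(0)},\ \mathcal B_n$$
defines a bijection $\tau\mapsto\pi_\tau$ from $\mathcal H$ to $\mathcal G$. By (2.1),
$$\Delta(\pi_\tau)=\Delta_U(\tau)+\Delta_W(\tau),$$
where
$$U_{ij}=V_{ig,jg+1},\qquad \Delta_W(\tau)=\sum_t(W_{t,\pi_\tau(t)}-W_{tt}).$$
By (2.3) and Lemma 3, this array $U$ has strength $b$.

Fix $\eta\in(0,1)$. Let $\mathcal O$ be the set of $\tau\in\mathcal H$ such that $f_\tau^j(0)=j$ for at least $\eta n$ values $j\in\mathbb Z_n$. If $\tau\in\mathcal H\setminus\mathcal O$, then $\pi_\tau$ fixes at most $\eta T+3g$ points. We will show that
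$$\frac1Z\sum_{\tau\in\mathcal O}e^{\Delta(\pi_\tau)}\to0\ \text{ in probability},\qquad\text{where } Z=\sum_{\tau\in\mathcal H}e^{\Delta(\pi_\tau)}.\tag{4.2}$$

The key fact is that randomly located wrong links displace almost every block, whatever their cycle structure. It is proved in Appendix B.

**Lemma 6.** *Let $\tau$ be uniform in a conjugacy class of $\mathcal S_n$ whose elements move $m$ points.*

*(a) The probability that $f_\tau$ has more than $10L$ cycles is at most $T^{-4}$.*

*(b) There are $c,m_0>0$, depending only on $\eta$, such that $\mathbb P(\tau\in\mathcal O)\le e^{-cm}$ whenever $m\ge m_0$.*

**The reference is negligible.** Since $L^3/\sigma\to0$, equation (2.3) gives $\log\mathbb Ee^{\pm L^3\Delta_W(\tau)}\le3L^6T\alpha\le M$. So $|\Delta_W(\tau)|>m/L$ has probability at most $2e^{M-mL^2}$. At most $T^{2m}$ permutations have $|\tau|\le2m$. Hence, w.h.p.,
$$|\Delta_W(\tau)|\le m/L\quad\text{for all }m\ge M\text{ and all }\tau\in\mathcal H\text{ with }|\tau|\le2m.\tag{4.3}$$

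**The wrong links are uniformly located.** Under the i.i.d. law the sites are exchangeable. Therefore $\mathbb E[e^{\Delta_U(\tau)}/Z_{|\tau|}]$ is constant on each conjugacy class. It follows that the expected share of $Z_m$ contributed by a deterministic set is at most that set's largest density in a class with $|\tau|=m$.

Apply Lemma 6, Markov's inequality and a union bound over $m$. W.h.p., the following hold for all $M\le m\le n$:

- the permutations in $\mathcal O$ contribute at most $e^{-cm/2}Z_m$ to $Z_m$;
- the permutations for which $f_\tau$ has at most $10L$ cycles contribute at least $Z_m/2$.

**Patching.** Suppose that $|\tau|=m\ge M$ and that $f_\tau$ has at most $10L$ cycles. Composing $\tau$ on the left with a transposition of points from two different cycles of $f_\tau$ merges those cycles. Repeating this gives $\tau'\in\mathcal H$ that differs from $\tau$ in at most $20L$ arguments.

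Then $|\tau'|\le2m$, and $\Delta_U(\tau')\ge\Delta_U(\tau)-O(L^2)$ because $\max|U_{ij}|=O(L)$. Each $\tau'$ arises from at most $e^{O(L^2)}$ permutations $\tau$. Together with (4.3), this shows that, w.h.p.,
$$Z\ge e^{-2m/L}Z_m\quad\text{for all }M\le m\le n.\tag{4.4}$$

**Putting it together.** By (4.3) and (4.4), the terms of (4.2) with $|\tau|\ge M$ contribute at most
$$\sum_{m\ge M}e^{-cm/2+3m/L}=o(1).$$
The terms with $|\tau|<M$ have total weight at most $e^{O(ML)}$. By Proposition 1 and (4.4), $Z\ge\exp(T^{1-\gamma'}/2)$. Since $ML=o(T^{1-\gamma'})$, this proves (4.2).

Now let $\psi^*=(\pi^*)^{-1}$, and reveal the coset $\psi^*\mathcal G$ to the estimator. Let $p_{ti}$ be the resulting posterior probability that $\psi^*(t)=i$. A posterior sample has the form $\psi^*\pi_\tau$, where $\tau\in\mathcal H$ has probability $e^{\Delta(\pi_\tau)}/Z$. Given the data and the coset, this sample and $\psi^*$ are i.i.d. Since $\eta$ was arbitrary, (4.2) gives
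$$\mathbb E\,\frac1T\sum_{t,i}p_{ti}^2=\mathbb E\,\frac{\#\{t:\pi_\tau(t)=t\}}T\to0 .$$
Overlap is unchanged by inversion. By Cauchy–Schwarz, any estimator $\widehat\psi$ of $\psi^*$ has expected overlap
$$\mathbb E\,\frac1T\sum_tp_{t,\widehat\psi(t)}\le\Big(\mathbb E\,\frac1T\sum_{t,i}p_{ti}^2\Big)^{1/2}\to0.\qquad\square$$

### 4.4 Proof of Proposition 1

If $s=0$, then w.h.p. $Z_n\ge(n-1)!\,e^{-o(nL)}\ge e^n$. So let $s>0$, and put $u=\sqrt{\gamma'}/(\sqrt{\gamma'}+\sqrt{1-\gamma'})$. Since $s<h(\gamma')$, there is $\eta>0$ such that
$$p:=su^2/2<\gamma',\qquad q:=s(1-u+\eta)^2/2<1-\gamma' .$$
Let $\vartheta=1-p-q>0$, and fix an integer $\ell\ge2$ with $\ell\vartheta\ge1$.

Call a directed graph on a subset of $[n]$ *good* if $U_{ii}\le(1-u)sL$ at each vertex and $U_{ij}\ge(1-u+\eta)sL$ on each arc. By (4.1) and the Gärtner–Ellis theorem, any fixed number of the variables $U_{ij}/L$ satisfy a large deviation principle with speed $L$ and rate function
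$$a\mapsto\frac1{2s}\sum(a_{ij}-s\mathbf 1_{i=j})^2 .$$
So a fixed loopless graph with $v$ vertices and $e$ arcs is good with probability $T^{-pv-qe+o(1)}$.

Let $N$ count the good directed $\ell$-cycles. Let $N_2$ count the ordered pairs of good $\ell$-cycles that share a vertex, including equal pairs. Since $n=T^{1-o(1)}$, we have $\mathbb EN=T^{\ell\vartheta+o(1)}$. Two distinct cycles with $v\ge1$ common vertices share at most $v-1$ arcs. As $q<1-p$ and $\ell\vartheta\ge1$,
$$\mathbb EN_2\le T^{\ell\vartheta+o(1)}+\sum_{v=1}^\ell T^{2\ell\vartheta-v(1-p)+(v-1)q+o(1)}\le T^{2\ell\vartheta-(1-p)+o(1)} .$$

Let $\nu$ be the largest number of vertex-disjoint good $\ell$-cycles. Turán's theorem, applied to their intersection graph, gives $N^2\le\nu N_2$. By Cauchy–Schwarz,
$$\mathbb E\nu\ge(\mathbb EN)^2/\mathbb EN_2\ge T^{1-p-o(1)} .$$
Deleting a site lowers $\nu$ by at most one, and does so for at most $\ell\nu$ sites. The Efron–Stein inequality therefore gives $\operatorname{Var}\nu\le\ell\,\mathbb E\nu$. Since $p<\gamma'$, we get $\nu\ge T^{1-\gamma'}$ w.h.p.

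The product $\tau$ of $\nu$ disjoint good cycles has $|\tau|=\ell\nu$ and $\Delta_U(\tau)\ge\eta sL|\tau|\ge|\tau|$. $\square$

## 5 Conclusion and open questions

Under (H), temporal dependence can raise the tolerable noise by a polynomial factor, and LA gains nothing from it. For polynomially faint references, the threshold for perfect recovery is also the threshold for recovering any positive fraction of the points, as long as $\sigma^2=o(dT)$. Three questions remain.

- **Efficient algorithms.** Theorem 1(i) concerns the exact MLE. We do not know whether a polynomial-time method, such as a relaxation from [1], reaches the threshold.
- **Logarithmic dimension.** Assumption (H) excludes $d=O(\log T)$, and matrices with norm of order one and stable rank $O(\log T)$.
- **Unknown dynamics.** The lower bounds hold whether or not $A$ is known. For unknown $A$, we have matched them only in the range of Remark 4.

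## A Proofs of Lemmas 1–3

**Lemma 1.** The precision matrix $K$ of $z=(\bar x,y)$ is given by
$$z^\top Kz=\|Dx\|_2^2+\|D(y-x/\sigma)\|_2^2 .$$
The singular values of $D$ lie in $[1-\rho,1+\rho]$, and $\sigma\ge1$. So the spectrum of $K$ lies in a compact subset of $(0,\infty)$ depending only on $\rho$.

Let $K_\pi$ be the matrix of the same form with $y^\pi$ in place of $y$. Then $\Delta(\pi)=-\frac12z^\top(K_\pi-K)z$. Write $e^{s_i}$ for the eigenvalues of $K^{-1/2}K_\pi K^{-1/2}$. The $s_i$ are bounded and sum to zero. Therefore
$$-\log\mathbb Ee^{\Delta(\pi)/2}=\frac12\sum_i\log\cosh(s_i/2)\asymp\sum_i(e^{s_i}-1)^2\asymp\|K_\pi-K\|_F^2,\tag{A.1}$$
with constants depending only on $\rho$.

By (2.1), $K_\pi-K$ contains $4k$ blocks $\pm I_d/\sigma$ and $4m$ blocks $\pm A$ or $\pm A^\top$. Hence $\|K_\pi-K\|_F^2\ge4S(\pi)$, and Markov's inequality proves the lemma. For Remark 2, note that the reversal has $\|K_\pi-K\|_F^2\le4T\alpha+2\|A^2\|_F^2$ when $A$ is symmetric. $\square$

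**Lemma 2.** Let $\mu_i$ be the eigenvalues of $\Gamma^{1/2}B\Gamma^{1/2}$. Then $\log\mathbb Ee^Q=-\frac12\sum\log(1-\mu_i)$. We have $|\mu_i|\le\frac54\varepsilon_0$, $\sum\mu_i=2\mathbb EQ$ and $\sum\mu_i^2=(1+O(\varepsilon_0))\|B\|_F^2$. Expanding the logarithm gives the claim. $\square$

**Lemma 3.** Since $\operatorname{Cov}(x)=(D^\top D)^{-1}$, we have $\mathbb E\bar xy^\top=I/\sigma$. This gives $\mathbb EW_{ti}$.

Next, $\mathbb EV_{ij}=(1+\sigma^{-2})\operatorname{tr}(A\,\mathbb Ex_ix_j^\top)$. Here $\mathbb Ex_{t+j}x_t^\top=A^j\Sigma_t$ and $\Sigma_t=I+o(1)$. This gives the value of $\mathbb EV_{i,i+1}$, and $|\mathbb EV_{ij}|=O(\beta\|A\|_2)$ for $|i-j|\ge2$.

For the reversed edge,
$$\operatorname{tr}(A\Sigma_iA^\top)-\operatorname{tr}(A^2\Sigma_i)=\frac12\sum_{j=0}^{i-1}\big\langle A-A^\top,\,A^j(A-A^\top)(A^\top)^j\big\rangle_F=(1+O(\|A\|_2^2))\,\delta .$$

Finally, $\|A^\top A\|_F^2\le\|A\|_2^2\beta=o(L)$. By Lemma 2, $\log\mathbb Ee^{c(R_i-\beta/2)}=o(L)$ for every fixed real $c$. Chernoff's bound and a union bound finish the proof. $\square$

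## B Proof of Lemma 6

**Part (a).** The permutation $f_\tau$ is conjugate to the product of a fixed permutation and a uniform $n$-cycle. This product has density at most $n$ with respect to the uniform law on $\mathcal S_n$. Under the uniform law, $\mathbb E2^{\#\text{cycles}}=n+1$. The probability in question is thus at most $n(n+1)2^{-10L}\le T^{-4}$.

**Part (b).** Implied constants depend only on $\eta$. Put
$$J=\lceil2/\eta\rceil,\qquad r_0=\Big\lceil\frac nm\log\frac8{\eta^2}\Big\rceil,\qquad N_r=\#\{i\in\mathbb Z_n:f_\tau^r(i)=i+r\}.$$

*Reduction to $N_r$.* Let $\tau\in\mathcal O$ and $\mathcal F=\{j:f_\tau^j(0)=j\}$. If $j$ and $j+r$ lie in $\mathcal F$, then $f_\tau^r(j)=j+r$. So $N_r\ge|\mathcal F\cap(\mathcal F-r)|$. By Cauchy–Schwarz,
$$\sum_{0\le j,j'<J}|(\mathcal F-jr_0)\cap(\mathcal F-j'r_0)|\ge J^2|\mathcal F|^2/n .$$
Since $J|\mathcal F|\ge2n$, the diagonal terms account for at most half of the right side. Hence $N_r\ge\eta^2n/2$ for some $r\in\{r_0,2r_0,\dots,(J-1)r_0\}$.

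It suffices to bound the probability of this event for each such $r$. We have $r=O(n/m)$, so $r\le n/4$ for large $m$. Fix a derangement $\tau_0$ of $[m]$ with the required cycle type. Generate $\tau$ from a uniform injection $\varphi:[m]\to\mathbb Z_n$ by setting $\tau(\varphi(v))=\varphi(\tau_0(v))$ and fixing all other points.

*The mean of $N_r$.* Follow the orbit of $i$ under $f_\tau$ for $r$ steps. A step from $j$ *inspects* $j+1$, and it is a *jump* if $j+1$ lies in the image of $\varphi$. The probability of no jump is at most $(1-m/n)^r\le\eta^2/8$.

Reveal $\varphi$ only as needed. At a jump, we reveal the label $v$ of the inspected point and then the landing point $\varphi(\tau_0(v))$. Call the jump *fresh* if the label $\tau_0(v)$ was not yet revealed, and the landing point is at cyclic distance more than $2r$ from $i$ and from all earlier landing points. Put $j_0=\lceil m^{1/4}\rceil$. Stop at the first jump that is not fresh, or at the $j_0$-th jump.

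Until we stop, every inspected point is new, and at most $2r$ points and $2j_0$ labels have been revealed. The unrevealed labels are placed uniformly among the unrevealed points. So each step is a jump with conditional probability at most $m/(n-2r)\le2m/n$, and the expected number of jumps is $O(1)$. Each jump fails to be fresh with conditional probability at most
$$\frac{2j_0}{m-2j_0}+\frac{j_0(4r+1)}{n-2r}=O(j_0/m).$$
We therefore stop with probability $O(1/j_0+j_0^2/m)=O(m^{-1/4})$.

If the orbit jumps and we do not stop, it ends within distance $r$ of its last landing point. It then ends at distance more than $r$ from $i$, so $f_\tau^r(i)\ne i+r$. Hence $\mathbb EN_r\le\eta^2n/4$ for $m\ge m_0$.

*Concentration.* Composing $\varphi$ with a transposition of $\mathbb Z_n$ changes $f_\tau$ in at most four arguments, and hence changes $N_r$ by at most $4r$. The martingale that exposes $\varphi(1),\dots,\varphi(m)$ therefore has increments at most $4r$. By Azuma's inequality and $r=O(n/m)$,
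$$\mathbb P(N_r\ge\eta^2n/2)\le\exp\Big(-\frac{(\eta^2n/4)^2}{32mr^2}\Big)\le e^{-c'm}.$$
A union bound over the $J-1$ values of $r$ completes the proof. $\square$

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

We always have $\sum_t\langle x_t,x_{\pi(t)}-x_t\rangle\le0$. So, for fixed $x$ and $\tilde x$, a permutation that beats the identity in the LA objective at one noise level does so at all larger ones. Ties have probability zero.

**Part (i).** Put $s=4/(1+\varepsilon)$ and
$$\sigma_0^2=\frac{(\operatorname{tr}\Sigma)^2}{sL\operatorname{tr}(\Sigma^2)}\le\frac d{sL}\le\sigma^2 .$$
It suffices to treat the noise level $\sigma_0$. Note that $\sigma_0^2\asymp d/L\to\infty$. Define
$$U_{ij}=\frac{\operatorname{tr}\Sigma}{\sigma_0^2\operatorname{tr}(\Sigma^2)}\langle x_{ig},x'_{jg}\rangle .$$
By Lemma 5 we may take the sites to be i.i.d. The vectors $\Sigma^{-1/2}x_{ig}$ and $\Sigma^{-1/2}x'_{ig}/\sigma_0$ then have joint covariance $I+o(1)$. Lemma 2 shows that $U$ has strength $s\in(0,4)$. Proposition 1 with $\gamma'=1/2$ gives, w.h.p., a permutation that beats the identity.

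**Part (ii).** We may assume $\alpha=4L/(1-\varepsilon)$. Let $\pi$ move $k$ points, and put
$$Q=\frac1{2\sigma}\sum_t\langle x_t,y_{\pi(t)}-y_t\rangle .$$
Then $\mathbb EQ=-(1+o(1))k\alpha/2$. Lemma 2 with $z=(x,y)$ gives $\mathbb P(Q\ge0)\le e^{-(1+o(1))k\alpha/4}$. There are at most $T^k$ such permutations, and the union bound over $k\ge2$ tends to zero. $\square$

### C.2 Proof of Theorem 3

**Part (i).** LA minimizes $\sum_t\|x'_{\pi(t)}-x_t\|_2^2$. It succeeds if $\|x_s-x_t\|_2>2\sigma\|\tilde x_s\|_2$ for all $s\ne t$, because each $x'_s$ is then strictly closest to $x_s$.

Let $j=|s-t|$. We have $\operatorname{Cov}(x_s-x_t)\succeq\Sigma_j\succeq I$, so the density of $x_s-x_t$ is at most $\|\Sigma_j\|_2^{-1/2}$. The identity $\Sigma_{a+b}=\Sigma_a+A^a\Sigma_b(A^\top)^a$ gives $\|\Sigma_T\|_2\le(2T/j)\|\Sigma_j\|_2$. Also $\mathbb E\|\tilde x_s\|_2^d=O(\|\Sigma_T\|_2^{d/2})$. Conditioning on $\tilde x$, the pair $(s,t)$ violates the condition with probability
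$$O\big(\sigma^d\|\Sigma_T\|_2^{(d-1)/2}\sqrt{T/j}\big),$$
with a constant depending only on $d$. Sum over pairs, and use $\|\Sigma_T\|_2\le\min\{T,(1-\|A\|_2)^{-1}\}$.

**Part (ii).** The transposition $(s\,t)$ beats the identity exactly when $x_s-x_t$ lies in the open ball with a diameter from $0$ to $-\sigma(\tilde x_s-\tilde x_t)$. Let $N$ count these transpositions. The differences associated with one pair, or with two distinct pairs, have joint covariance $\succeq I/4$. The corresponding probabilities are therefore $O(\sigma^d)$ and $O(\sigma^{2d})$.

Since $T^2\sigma^d$ is constant, in computing $\mathbb EN$ and $\mathbb EN(N-1)$ up to $o(1)$ we may keep only indices that are at least $L$ and at least $L$ apart. For these, the covariances converge uniformly to those of independent $\mathcal N(0,\Sigma)$ vectors. Condition on $\tilde x$ and integrate the density over the shrinking balls. This gives $\mathbb EN\to\lambda'$ and $\mathbb EN(N-1)\to\lambda'^2$, where, for a constant $c'_d>0$,
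$$\lambda'=c_d'\,T^2\sigma^d\,\frac{\mathbb E\|\Sigma^{1/2}\xi_1\|_2^d}{\sqrt{\det\Sigma}} .$$
Here $\Sigma=\mathrm{diag}((1-\rho^2)^{-1},1,\dots,1)$, so $\lambda'\ge c_d\lambda$. Finally,
$$\mathbb P(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\to\frac{\lambda'}{1+\lambda'}.\qquad\square$$
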